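# The Optimal Size of the Catalog Index in kNN Similarity Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity cache answers a query for $k$ nearest neighbors by mixing locally stored objects with objects fetched from a remote catalog of size $N$. To decide how many to fetch, the AÇAI policy keeps an index of the whole catalog at the edge and treats its size as negligible. We determine how large this index must be. Consider $\ell_1$ or squared Euclidean costs in unrestricted dimension, and requests whose $k$-th neighbor has dissimilarity at most $D$. With shared randomness, matching the cost of an exact index up to $\epsilon kD$ in expectation takes
$$\Theta\Big(\frac{N\log N}{k\,\epsilon^{2}}\,\log\big(2\min\{k,1/\epsilon\}\big)\Big)$$
bits in the worst case. The lower bound assumes that $D$ and the fetching cost are fixed, that the cache size $h$ satisfies $hk\le N^{1-\gamma}$ for a fixed $\gamma>0$, and that $N^{-c}\le\epsilon\le c$ for a small constant $c$. It holds under i.i.d. requests, even for policies that rewrite their memory and their cache after every request. For the same cache sizes, $o(N\log N/k)$ bits are asymptotically no better in the worst case than no index at all.

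## I. Introduction

Recommendation, image retrieval and augmented reality services repeatedly ask for the $k$ objects of a catalog that are closest to a query. An edge server can answer quickly with objects it already holds, at the price of a worse match. Whether this is a good trade depends on what the remote catalog could have offered instead.

Si Salem, Neglia and Carra [1] addressed this with AÇAI. Their policy places an approximate index of the *entire* catalog at the edge and updates the cached objects by mirror ascent. In their experiments, the indexes account for 65–85% of the improvement over earlier policies. Their analysis, however, treats the catalog index as exact and free, and they leave the regime where its size matters to future work.

In this paper we ask how many bits about the catalog the edge needs in order to serve almost as well as with an exact index. A conventional index spends a code on every object. We show that this is wasteful for large $k$, and we find the right amount. Our contributions are the following.

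- We design an index that stores a few objects at high resolution and many at low resolution. It loses at most $\epsilon kD$ per request in expectation, where $D$ bounds the dissimilarity of the $k$-th neighbor. In every dimension it uses $O(F)$ bits, where
$$F\triangleq\frac{N\log N}{k\,\epsilon^{2}}\log\big(2\min\{k,1/\epsilon\}\big).\tag{1}$$
- We prove that $\Omega(F)$ bits are necessary, for fixed cost parameters, $hk\le N^{1-\gamma}$ and $N^{-c}\le\epsilon\le c$. The last factor of (1) counts the resolutions in our index. The lower bound shows that no encoding avoids paying for them separately.
- For the same cache sizes, we identify $(\log N)/k$ bits per object as a threshold. Far above it, the loss vanishes. Far below it, there are instances where an exact index earns a gain proportional to $k$ and every policy earns almost nothing.

The results are asymptotic and concern the worst case. We do not optimize constants or report experiments.

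Sec. II recalls similarity caches and Sec. III reviews related techniques. Sec. IV presents the model, the index and the guarantees. Complete proofs are in the Supplementary Material.

## II. Similarity Caches

A server stores a catalog $\mathcal N$ of $N$ objects, and the edge caches a set $S$ of $h$ of them. Each request $r$ must be answered with $k$ objects, where $1\le k\le h\le N-k$. Serving object $o$ costs its dissimilarity $c_d(r,o)$. Every object fetched from the server costs an additional $c_f>0$.

Let $d_1\le d_2\le\cdots$ be the dissimilarities from $r$ to the objects of $\mathcal N$. Let $a_1\le a_2\le\cdots$ be those to $S$, and $b_1\le b_2\le\cdots$ those to $\mathcal N\setminus S$. With exact indexes, AÇAI pays
$$C(r,S)=\min_{0\le j\le k}\Big\{jc_f+\sum_{i\le k-j}a_i+\sum_{i\le j}b_i\Big\}.\tag{2}$$
The *gain* of an answer is the cost $kc_f+\sum_{i\le k}d_i$ of working without a cache, minus the cost paid.

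**Caching policies.** Similarity caches were introduced in [2], [3], and their placement problem is analyzed in [4]. LRU-like policies accept a local answer through heuristic tests, and the recent QVCache [5] adapts thresholds region by region. AÇAI instead evaluates (2) with its catalog index. It has sublinear $\psi$-regret for $\psi=1-1/e$. Here the $\psi$-regret over $T$ requests is $\psi$ times the total gain of the best static cache with exact indexes, minus the expected total gain of the policy.

## III. Other Relevant Background

**Compact indexes.** Product quantization [6] stores a short code per object. Provable sketches do the same, with $O(\epsilon^{-2}\log N)$ bits per object at one distance scale [7]. Indyk and Wagner [8] give nearly tight bounds for reporting the identity of one approximate neighbor. A cache does not need identities, since the server can perform the search.

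Har-Peled and Kumar [9] showed that space $\tilde O(N/k)$ suffices to estimate the sum of distances, or squared distances, to the $k$ nearest neighbors. The mean squared distance is the squared *distance to measure* of [10]. Their guarantee is multiplicative, but their space is exponential in the dimension, apart from sampling results for restricted cases. We obtain the optimal dimension-free size for additive error.

For $k=1$, our problem is close to distance-sensitive membership testing [11]. Lower bounds for filters without false negatives appear in [12], [13]. Our subject is the dependence on $k$ and its interaction with $\epsilon$, which membership tests do not capture.

**Techniques.** Our codes are one-bit random Fourier features [14], [15]. We combine them as in multilevel Monte Carlo [16]. Sampling rates that depend on distance are also used in kernel density estimation [17].

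The lower bound uses noisy copies of random points, a standard hard distribution [18]. It also uses conditioning to remove correlations [19], [20], Maurey's sampling argument [21], and a step in the spirit of the dense model theorem [22].

## IV. Index Design

### A. Cost Assumptions

Objects and requests are real vectors of any finite dimension, and distinct objects may share an embedding. We take $c_d(r,o)=\|r-o\|_p^p$ with $0<p\le2$. This covers both costs used in the experiments of [1]. A request is *admissible* if $d_k\le D$. The constant $D$ is called $c_d^k$ in [1].

The edge knows the identities and embeddings of its cached objects. It must choose the number $j\in\{0,\dots,k\}$ of objects to fetch *before* hearing from the server. (If consulting the server were free, no index would be needed.) The server returns the $j$ closest uncached objects, and the edge serves the best $k$ available. The cost is
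$$C_j(r,S)=jc_f+\sum_{i\le k-j}a_i+\sum_{i\le j}\min\{b_i,a_{k+1-i}\}.\tag{3}$$
Then $\min_jC_j=C$. Moreover,
$$\min\{b_i,a_{k+1-i}\}\le d_k,\tag{4}$$
since otherwise at most $(i-1)+(k-i)$ objects would have dissimilarity at most $d_k$.

A *$B$-bit index* encodes the catalog in $B$ bits. It chooses $j$ from these bits, the request and the cached objects. Encoder and edge share a random seed, which is independent of the catalog and is not counted. The index has *loss at most $\epsilon$* if
$$\mathbb E\,C_j(r,S)\le C(r,S)+\epsilon kD$$
for every fixed catalog, cache state and admissible request.

A *$B$-bit policy* is more powerful. Before each request, its $B$ bits and its cache may be replaced, at no cost, by any function of the catalog, the past requests and the randomness.

### B. Catalog Index

Rescale so that $D=1$. We use levels $\ell=0,\dots,\Lambda$, with resolutions $\delta_\ell$ and sampling rates $\pi_\ell$:
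$$\Lambda=\big\lceil\log_2\min\{\sqrt k,1/\epsilon\}\big\rceil,\qquad\delta_\ell=2^\ell\epsilon,\qquad\pi_\ell=\min\{1,4^\ell/k\}.$$
Note that $\pi_\ell=4^\ell/k$ for $\ell<\Lambda$, and that $\pi_\Lambda=1$ or $\delta_\Lambda\ge1$.

A *level-$\ell$ code* of object $o$ has $O(\delta_\ell^{-2}\log(N/\epsilon))$ bits. Given a request, it yields an estimate $\tilde c_\ell(o)\in[0,1]$ of $\min\{c_d(r,o),1\}$, accurate to $\delta_\ell$ with high probability (Lemma 1).

The index has two independent parts. Each part has one list per level, and each object enters the level-$\ell$ list independently with probability $\pi_\ell$.

- The *pilot lists* store the level-$\ell$ code of each sampled object.
- The *main lists* store its level-$\ell$ code and, if $\ell<\Lambda$, its level-$(\ell+1)$ code.

No identities are stored. Every level takes $O(N\log(N/\epsilon)/(k\epsilon^2))$ bits in expectation.

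### C. Request Serving

The quantity to estimate is the profile
$$\Phi(t)=\sum_{o\in\mathcal N}(t-c_d(r,o))^+ .$$
Upon a request, the edge proceeds as follows.

1. **Choose a radius.** Take the $\lceil2k\pi_\ell\rceil$-th smallest estimate in pilot list $\ell$, or $1$ if the list is too short. Subtract $\delta_\ell$ and call the result $t_\ell$. Set $t^*=\max\{0,t_0,\dots,t_\Lambda\}$.
2. **Estimate the profile** on $[0,t^*]$. Using the main codes, let
$$f_{o,\ell}(t)=(t-\tilde c_\ell(o))^+\,\mathbb 1\{\tilde c_\ell(o)<t^*-2\delta_\ell\},\qquad f_{o,\Lambda+1}=0,$$
$$\hat\Phi(t)=\sum_{\ell=0}^{\Lambda}\frac1{\pi_\ell}\sum_{o\in\text{main list }\ell}\big(f_{o,\ell}(t)-f_{o,\ell+1}(t)\big).$$
3. **Price the remote objects.** Let $\hat\Sigma_j$ be the following value, clipped to $[0,k]$:
$$\max_{0\le t\le t^*}\Big\{jt-\hat\Phi(t)+\sum_{o\in S}(t-c_d(r,o))^+\Big\}.$$
4. **Fetch** the number $j$ of objects that minimizes $jc_f+\sum_{i\le k-j}a_i+\hat\Sigma_j$.

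The indicator in step 2 matters because almost the whole catalog may lie just beyond radius $t^*$. A coarse code is used only when it places its object safely inside.

### D. Time Complexity

The edge computes $O(\epsilon^{-2}\log(N/\epsilon))$ random projections of the request, as well as its dissimilarities to the cached objects. It then scans the lists once and sorts the breakpoints of a piecewise linear function. This last part is nearly linear in $h$ plus the index size.

### E. Theoretical Guarantees

**Theorem 1.** *For $1/N\le\epsilon\le1/2$, there is an index of $O(F)$ bits with loss at most $\epsilon$. For every admissible request, it also estimates $\frac1k\sum_{i\le k}d_i$ with expected absolute error at most $\epsilon D$. The implied constant is absolute.*

*Proof (sketch).* Only $O(k)$ objects lie within radius $t^*$ in expectation. An object at depth $x$ inside that radius is first counted at resolution about $x$. It is sampled there at rate about $x^2/(k\epsilon^2)$, so it contributes variance $O(k\epsilon^2)$. The total standard deviation is $O(\epsilon k)$. See Secs. S-I and S-II. ∎

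A *random instance* is a random catalog together with admissible requests that are i.i.d. given the catalog.

**Theorem 2.** *Fix $p$, $c_f$, $D>0$ and $\gamma\in(0,1)$. There is $c>0$ such that the following holds whenever $N\ge1/c$ and $N^{-c}\le\epsilon\le c$.*

*(a) If $hk\le N^{1-\gamma}$, there are a random instance and a static cache $S^\star$ such that every policy with $B\le cF$ bits has, at every time, expected cost larger than $\mathbb E\,C(r,S^\star)+\epsilon kD$.*

*(b) If $k\le N^{1-\gamma}$, every sketch that estimates $\frac1k\sum_{i\le k}d_i$ as in Theorem 1 needs more than $cF$ bits.*

*Proof (sketch).* The catalog consists of random keys, each repeated about $k/s$ times. A level-$\ell$ request has correlation about $2^\ell\epsilon$ with up to $s$ keys at once, and the edge must estimate their number. We show that it must then hold $\Omega(4^{-\ell}\epsilon^{-2}\log N)$ bits of information on an $\Omega(4^\ell/s)$ fraction of the keys. These are tail bounds for a single random variable at geometrically separated thresholds, so their costs add. See Secs. S-III to S-V. ∎

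**Corollary 1.** *Under the assumptions of Theorem 2(a), the smallest index with loss at most $\epsilon$ has $\Theta(F)$ bits.*

To describe very small indexes, let
$$v=\max\{D/2,\;D-c_f\},\qquad\Delta_0=v(D-v)/D.$$

**Theorem 3.** *(a) Without any index, a randomized rule has expected cost at most $C(r,S)+k\Delta_0$ on every admissible request.*

*(b) Fix $p,c_f,D,\gamma$ as above, and $\eta>0$. There is $c>0$ such that, for $N\ge1/c$ and $hk\le N^{1-\gamma}$, some random instance has the following property. A static cache with exact indexes has expected gain at least $(\Delta_0-\eta)k$ per request. Every policy with $B\le cN\log N/k$ bits has expected gain at most $\eta k$ at every time.*

The proof is in Sec. S-VI. For $D\ge2c_f$ we have $k\Delta_0=(1-c_f/D)\,kc_f$, while no gain can exceed $kc_f$. Almost the entire possible gain can therefore depend on the index.

**Corollary 2.** *Suppose that the server runs a cache update rule on the request log, with exact costs and $\psi$-regret $R_T$ on fixed sequences of admissible requests. Serving with the index of Theorem 1 gives $\psi$-regret at most $R_T+\epsilon kDT$. Conversely, for every fixed $\psi>0$ there is $c>0$ such that, in the setting of Theorem 3(b), every policy with $B\le cN\log N/k$ bits has worst-case $\psi$-regret $\Omega(kT)$.*

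*Proof.* The cache states are independent of the randomness of the index, so Theorem 1 applies to each request. For the converse, apply Theorem 3(b) with $\eta$ such that $\psi(\Delta_0-\eta)>\eta$. ∎

The first part applies to the updates of AÇAI. When AÇAI freezes the cache for $M$ requests, the edge needs to send its log only once per period.

## V. Conclusion

In the parameter range of Theorem 2, we have determined up to a constant factor how much an edge server must know about a remote catalog. The requirement decreases almost in proportion to the number of neighbors requested, and it is met by sampling the catalog at several resolutions.

Three questions remain. The first is the optimal size for a multiplicative guarantee, without a bound $D$. The second is the range $hk\ge N^{1-o(1)}$, where the cached embeddings may themselves act as an index. The third is whether the optimal size is compatible with a query time sublinear in that size.

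---

# Supplementary Material

## S-I. Supporting Lemmas for the Proof of Theorem 1

Set $D=1$ and fix an admissible request $r$. Write $\bar c(o)=\min\{c_d(r,o),1\}$.

**Lemma 1.** *For $0<\delta\le2$, there is a random code of $O(\delta^{-2}\log(N/\epsilon))$ bits, computed without knowing $r$, that yields $\tilde c(o)\in[0,1]$ with*
$$\mathbb P(|\tilde c(o)-\bar c(o)|>\delta)\le\epsilon/N^3,\qquad\mathbb E(\tilde c(o)-\bar c(o))^2=O(\delta^2/\log N).$$

*Proof.* The seed provides a uniform phase $\phi\in[0,2\pi]$ and a vector $\omega$ of independent symmetric $p$-stable variables, scaled so that $\mathbb E\cos\langle\omega,x\rangle=e^{-\|x\|_p^p}$. Store a random sign $z$ with conditional mean $\cos(\langle\omega,o\rangle+\phi)$. Then $2z\cos(\langle\omega,r\rangle+\phi)$ lies in $[-2,2]$ and has mean $e^{-c_d(r,o)}$.

Average $\Theta(\delta^{-2}\log(N/\epsilon))$ independent copies, clip to $[1/e,1]$, and apply $-\ln$. The last two operations form an $e$-Lipschitz map. Hoeffding's inequality and the variance of the average give the two bounds. ∎

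We regard codes as generated for all objects and levels, independently of the sampling. Call the pilot part, or the main part, *accurate* if all its estimates are within their $\delta_\ell$. Each part has at most $N^2$ codes, so it is inaccurate with probability at most $\epsilon/N$.

**Lemma 2.** *Let $K=|\{o:\bar c(o)<t^*\}|$. Then $\mathbb EK\le8k$ and $\mathbb E(d_k-t^*)^+=O(\epsilon)$.*

*Proof.* Sort the catalog by dissimilarity and let $\bar d_i=\min\{d_i,1\}$. Append infinitely many dummy objects with $\bar d_i=1$, sampled like the others. Let $R_\ell$ be the rank of the $\lceil2k\pi_\ell\rceil$-th object sampled for pilot list $\ell$. This variable is negative binomial, and $k\pi_\ell\ge1$, so
$$2k\le\mathbb ER_\ell\le3k,\qquad\operatorname{Var}R_\ell\le3k^24^{-\ell}.$$
If the pilot is accurate, then $\bar d_{R_\ell}-2\delta_\ell\le t_\ell\le\bar d_{R_\ell}$. In particular $K\le\max_\ell R_\ell$, whose mean is at most $3k+\sum_\ell\sqrt3\,k2^{-\ell}\le7k$. Inaccuracy adds at most $1$ to $\mathbb EK$.

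Let $\ell^*$ be the first $\ell<\Lambda$ with $R_\ell\ge k$, or $\Lambda$ if there is none. For an accurate pilot, $d_k-t^*\le2\delta_{\ell^*}$. This includes the case $\ell^*=\Lambda$, because then $R_\Lambda=2k$ or $\delta_\Lambda\ge1$. Chebyshev's inequality gives $\mathbb P(\ell^*>\ell)\le3\cdot4^{-\ell}$, so $\mathbb E\delta_{\ell^*}=O(\epsilon)$. Inaccuracy adds at most $\epsilon/N$. ∎

**Lemma 3.** *Let $\mathcal E=\min\{k,\sup_{0\le t\le t^*}|\hat\Phi(t)-\Phi(t)|\}$. Then $\mathbb E\mathcal E=O(\epsilon k)$.*

*Proof.* An inaccurate main part contributes at most $\epsilon k/N$. Condition on the pilot and on accurate main codes, so that only the main sampling is random. Put $x_o=t^*-\bar c(o)$. The indicator in $f_{o,\ell}$ is $0$ if $x_o\le\delta_\ell$, and $1$ if $x_o>3\delta_\ell$. Hence only the $K$ objects with $x_o>0$ contribute to $\hat\Phi$ or to $\Phi$.

*Bias.* By telescoping, the mean of $\hat\Phi$ is $\sum_of_{o,0}$. This is uniformly within $3\epsilon K$ of $\Phi$.

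*Fluctuation.* Level $\Lambda$ is not random: either $\pi_\Lambda=1$, or $\delta_\Lambda\ge1$ and all $f_{o,\Lambda}$ vanish. For $\ell<\Lambda$, let $V_{o,\ell}$ be the total variation of $g_{o,\ell}=f_{o,\ell}-f_{o,\ell+1}$ on $[0,t^*]$. Since $g_{o,\ell}(0)=0$, we can write
$$g_{o,\ell}(t)=V_{o,\ell}\,\mathbb E\big[\varsigma_{o,\ell}\mathbb 1\{\tau_{o,\ell}\le t\}\big].$$
Here the auxiliary time $\tau_{o,\ell}$ has density proportional to $|g'_{o,\ell}|$, and $\varsigma_{o,\ell}$ is the sign of the derivative at that time.

Let $\xi_{o,\ell}$ be the sampling indicators. By Jensen's inequality, we may move the auxiliary expectation outside the supremum over $t$. For fixed auxiliary variables, this supremum is at most the largest absolute partial sum of independent centered variables, ordered by their times. Doob's $L_2$ inequality gives
$$\mathbb E\sup_t\Big|\sum_{o,\,\ell<\Lambda}\Big(\frac{\xi_{o,\ell}}{\pi_\ell}-1\Big)g_{o,\ell}(t)\Big|\le2\Big(\sum_{o,\,\ell<\Lambda}\frac{V_{o,\ell}^2}{\pi_\ell}\Big)^{1/2}.\tag{5}$$
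There are three cases.

- If $x_o\le\delta_\ell$, then $V_{o,\ell}=0$.
- If $\delta_\ell<x_o\le6\delta_\ell$, then $V_{o,\ell}\le15\delta_\ell$. This happens for at most three levels per object.
- If $x_o>6\delta_\ell$, both indicators equal $1$, and $V_{o,\ell}\le|\tilde c_\ell(o)-\tilde c_{\ell+1}(o)|$.

Since $\delta_\ell^2/\pi_\ell=\epsilon^2k$, the sum on the right of (5) is at most
$$675\,\epsilon^2kK+\sum_{o:\,x_o>0}\ \sum_{\ell<\Lambda}\frac{(\tilde c_\ell(o)-\tilde c_{\ell+1}(o))^2}{\pi_\ell}.$$
The main codes are independent of $t^*$. By Lemmas 1 and 2, the unconditional mean of this expression is $O(\epsilon^2k^2(1+\Lambda/\log N))=O(\epsilon^2k^2)$. Jensen's inequality completes the proof. ∎

## S-II. Proof of Theorem 1

For any sorted nonnegative sequence $(y_i)$ with at least $j$ terms,
$$\max_{0\le t\le t^*}\Big\{jt-\sum_i(t-y_i)^+\Big\}=\sum_{i\le j}\min\{y_i,t^*\}.\tag{6}$$
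Dropping the terms $i>j$ proves "$\le$". Equality holds at $t=\min\{y_j,t^*\}$, or at $t=0$ if $j=0$.

Define
$$\tilde C_j=jc_f+\sum_{i\le k-j}a_i+\sum_{i\le j}\min\{b_i,t^*\}.$$
By (6) with $y=b$, the objective of step 4 is within $\mathcal E$ of $\tilde C_j$ for every $j$. By (2), $\min_j\tilde C_j\le C$. By (3) and (4), $C_j\le\tilde C_j+k(d_k-t^*)^+$. The selected $j$ therefore satisfies
$$0\le C_j-C\le2\mathcal E+k(d_k-t^*)^+ .$$
The right side has mean $O(\epsilon k)$ by Lemmas 2 and 3. By (6) with $y=d$, it also bounds the error of estimating $\sum_{i\le k}d_i$ by $\max_{0\le t\le t^*}\{kt-\hat\Phi(t)\}$ clipped to $[0,k]$.

The lists and their lengths take $O(F)$ bits in expectation. The encoder repeats the sampling until the size is at most twice its mean. This conditions on an event of probability at least $1/2$, so it at most doubles the expected errors. Running the construction with $\epsilon$ divided by an absolute constant proves the theorem. ∎

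## S-III. Supporting Lemmas for the Lower Bounds

Let $u$ be the uniform distribution on $\{\pm1\}^q$. If $X\sim\rho$, then $\mathrm T_\alpha\rho$ is the law of a sign vector whose coordinates are independent given $X$, with means $\alpha X_i$. For measures, $\|\cdot\|_1$ is twice the total variation distance. Information is measured in nats.

We use Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and three standard facts. For the first two, see [23].

- **(F1)** On densities with respect to $u$, the operator $\mathrm T_\alpha$ multiplies the degree-$i$ part by $\alpha^i$, and $\|\mathrm T_\alpha f\|_{L_2(u)}\le\|f\|_{L_{1+\alpha^2}(u)}$.
- **(F2)** Let $\beta$ be a product distribution with full support. Let $f^{\le t}$ be the orthogonal projection of $f$, in $L_2(\beta)$, on polynomials of degree at most $t$. Then $t\,\|f-f^{\le t}\|_{L_2(\beta)}^2\le\sum_i\mathbb E_\beta\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the variance in coordinate $i$.
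- **(F3)** These polynomials form a space of dimension $\sum_{i\le t}\binom qi\le x^{-t}e^{xq}$, for any $0<x\le1$. For $\delta\le1$, a unit ball of dimension $e'$ has a $\delta$-net of size at most $(3/\delta)^{e'}$.

Given $n$, call $(\alpha,\lambda,\tau)$ *compressible* if the set
$$\{\mathrm T_\alpha\rho:\ \rho\text{ is a distribution with }\rho\le e^\lambda u\}$$
can be partitioned into at most $e^{\sqrt n}$ classes of $\|\cdot\|_1$-diameter at most $\tau$.

The next lemma says that, after noise, only keys on which one has about $\lambda$ nats of information are recognizable.

**Lemma 4.** *Let $X=(X_1,\dots,X_n)$ be independent uniform points of $\{\pm1\}^q$. Let $W$ be a finite random variable, and let $J$ be uniform on $[n]$ and independent of $(X,W)$. Let $\nu$ be the law of $X_J$ given $W$, and set $\iota=\ln(\nu(X_J)/u(X_J))$. Then*
$$\mathbb E\,\iota^+\le I(X;W)/n+1.\tag{7}$$
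*If $\lambda\ge0$ and $(\alpha,\lambda,\tau)$ is compressible, there is a distribution $\nu'$, determined by $W$, with*
$$\|\mathrm T_\alpha\nu-\mathrm T_\alpha\nu'\|_1\le\tau,\qquad\mathbb E\|\nu'-u\|_1\le8\,\mathbb P(\iota>\lambda-1)+2n^{-1/4}.\tag{8}$$

*Proof.* Independence of the $X_i$ gives
$$I(X_J;W)\le\frac1n\sum_iI(X_i;W)\le\frac{I(X;W)}n.\tag{9}$$
We have $\mathbb E\iota=I(X_J;W)$. Also $\mathbb E\iota^-\le1$, because $\nu\ln(u/\nu)\le u$. This proves (7).

Let $A=\{x:\nu(x)>e^{\lambda-1}u(x)\}$. If $\nu(A)\le1/2$, put $\vartheta=\nu(A)$ and $\rho=\nu(\cdot\mid A^c)$. Otherwise put $\vartheta=1$ and $\rho=u$. In both cases $\rho\le e^\lambda u$ and $\nu\ge(1-\vartheta)\rho$, so $\|\nu-\rho\|_1\le2\vartheta$. Moreover, $\mathbb E\vartheta\le2\,\mathbb P(\iota>\lambda-1)$.

Let $W'$ be the class of $\mathrm T_\alpha\rho$. Define
$$\bar\rho=\mathbb E[\rho\mid W'],\qquad\bar\nu=\mathbb E[\nu\mid W'],\qquad\nu'=\nu+(1-\vartheta)(\bar\rho-\rho).$$
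Then $\nu'$ is a distribution. By convexity, $\|\mathrm T_\alpha\bar\rho-\mathrm T_\alpha\rho\|_1\le\tau$, which gives the first part of (8).

Since $\nu'\ge(1-\vartheta)\bar\rho$, we have $\|\nu'-\bar\rho\|_1\le2\vartheta$. By convexity, $\mathbb E\|\bar\rho-\bar\nu\|_1\le2\,\mathbb E\vartheta$. Finally, $\bar\nu$ is the law of $X_J$ given $W'$, and $H(W')\le\sqrt n$. Pinsker's inequality and (9) applied to $W'$ give $\mathbb E\|\bar\nu-u\|_1\le2n^{-1/4}$. Adding these three bounds proves (8). ∎

One catalog must be hard at many noise levels. Its dimension is dictated by the smallest correlation, so at the other levels it far exceeds $\alpha^{-2}\ln n$. Part (b) below tolerates this excess without any loss in $\lambda$.

**Lemma 5.** *(a) Fix $\alpha\in(0,1)$ and $A\ge1$. There is $c'>0$ such that $(\alpha,c'\ln n,4n^{-c'/2})$ is compressible for all large $n$ and all $q\le A\ln n$.*

*(b) There is an absolute constant $c_1>0$ with the following property. Let $L=c_1\ln n$. If $e^{-L}\le\alpha\le c_1$ and $q\le L\alpha^{-5/2}$, then $(\alpha,L/\alpha^2,\alpha^{1/20})$ is compressible.*

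*Proof of (a).* Take $t=\ln n/(8\ln(8A))$ and $\lambda=t\ln(1/\alpha)$. By (F3) with $x=1/(8A)$, the polynomials of degree at most $t$ have dimension at most $n^{1/4}$.

If $\rho\le e^\lambda u$, its density has $L_2(u)$ norm at most $e^{\lambda/2}$. By (F1), the part of $\mathrm T_\alpha\rho$ above degree $t$ has norm at most $\alpha^te^{\lambda/2}=e^{-\lambda/2}$. The remaining parts have an $e^{-\lambda/2}$-net of size at most $(3e^\lambda)^{n^{1/4}}\le e^{\sqrt n}$. Partition by the nearest net point.

*Proof of (b).* Let $\lambda=L/\alpha^2$ and $X\sim\rho\le e^\lambda u$. In this proof, $X_i$ denotes a coordinate of $X$. All implied constants are absolute, and $c_1$ is chosen small at the end.

*Step 1: decomposition.* Let $M=\lceil\alpha^{-1/4}\rceil$. Draw independent sets $I_1,\dots,I_M\subseteq[q]$, each containing every coordinate independently with probability $\alpha$. Let $U_j$ consist of $I_1,\dots,I_j$ and the values of $X$ on their union. The expected number of coordinates revealed is at most $qM\alpha\le2\lambda\alpha^{1/4}$.

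The vectors $v_j=\mathbb E[X\mid U_j]$ form a martingale. By Pinsker's inequality in each coordinate, the mean of any distribution $\rho'$ has squared Euclidean norm at most $2\,\mathrm{KL}(\rho'\|u)$. Hence
$$\mathbb E|v_M|^2\le2\big(\mathrm{KL}(\rho\|u)+I(X;U_M)\big)\le4\lambda .$$
So some $j<M$ satisfies $\mathbb E|v_{j+1}-v_j|^2\le4\lambda\alpha^{1/4}$. Put $U=U_j$, let $\rho_U$ be the law of $X$ given $U$, and let $\mu_U=\mathrm T_\alpha\rho_U$. Then $\mathrm T_\alpha\rho=\mathbb E\mu_U$.

*Step 2: each component has a short description.* Round the coordinates of $v_j$ to multiples of $1/q$, obtaining $\tilde v\in[-1,1]^q$. Orthogonality of martingale increments gives $\mathbb E|v_{j+1}-\tilde v|^2\le5\lambda\alpha^{1/4}$. Let $\beta$ be the product distribution with mean $\alpha\tilde v$, and let $f=\sqrt{\mu_U/\beta}$. This is a unit vector in $L_2(\beta)$.

Generate $Q\sim\mu_U$ by copying $X$ on $I_{j+1}$ and using fresh uniform signs elsewhere. Then
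$$m_i\triangleq\mathbb E[Q_i\mid U,Q_{-i}]=\alpha\,\mathbb E[X_i\mid U,Q_{-i}]=\alpha\,\mathbb E[(v_{j+1})_i\mid U,Q_{-i}].$$
The first equality holds because the noise in coordinate $i$ is independent of $(X,U,Q_{-i})$. The second holds because $(U,Q)$ is a function of $U_{j+1}$ and independent randomness.

Write $f^2$ as the likelihood ratio of $Q_{-i}$ times the conditional likelihood ratio $\chi$ of $Q_i$. Since $|\sqrt\chi-1|\le|\chi-1|$,
$$\operatorname{Var}_{\beta_i}\sqrt\chi\le\mathbb E_{\beta_i}(\chi-1)^2=\frac{(m_i-\alpha\tilde v_i)^2}{1-\alpha^2\tilde v_i^2}.$$
Thus $\mathbb E_\beta\operatorname{Var}_if\le2\,\mathbb E[(m_i-\alpha\tilde v_i)^2\mid U]$. Summing and applying Jensen's inequality,
$$\mathbb E\sum_i\mathbb E_\beta\operatorname{Var}_if\le2\alpha^2\,\mathbb E|v_{j+1}-\tilde v|^2\le10L\alpha^{1/4}.$$
With $t=L\alpha^{1/8}$, (F2) gives $\mathbb E\|f-f^{\le t}\|^2_{L_2(\beta)}\le10\alpha^{1/8}$. By (F3) with $x=\alpha^{5/2}$, the polynomials of degree at most $t$ have dimension at most $e^{2L}$.

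For each possible $\beta$, fix an $\alpha$-net inside the $L_2(\beta)$ unit ball of this space. Let $\varphi$ be the net point closest to $f^{\le t}$, and put $\kappa_U=\varphi^2\beta$. By Cauchy–Schwarz,
$$\mathbb E\|\mu_U-\kappa_U\|_1\le2\,\mathbb E\|f-\varphi\|_{L_2(\beta)}=O(\alpha^{1/16}).\tag{10}$$
The measure $\kappa_U$ belongs to a family $\mathcal A$ that does not depend on $\rho$. Since $1/\alpha\le e^L$,
$$\ln|\mathcal A|\le q\ln(2q+1)+e^{2L}\ln(3/\alpha)=e^{O(L)}.$$

*Step 3: few components suffice.* Call $U$ *good* if it reveals at most $\lambda$ coordinates and, given the sets, the revealed values have probability at least $e^{-2\lambda}$. Then
$$\mathbb P(U\text{ is not good})\le2\alpha^{1/4}+2^\lambda e^{-2\lambda}=O(\alpha^{1/4}).$$
For good $U$ we have $\rho_U\le e^{3\lambda}u$. By (F1), the density of $\mu_U$ then has $L_2(u)$ norm at most $e^{3\lambda\alpha^2}=e^{3L}$.

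Take $M'=\lceil e^{6L}/\alpha^2\rceil$ independent copies of $U$. The average of the measures $\mu_U\mathbb 1\{U\text{ good}\}$ is within expected $L_2(u)$ distance $\alpha$ of its mean, hence also within expected $\|\cdot\|_1$ distance $\alpha$. Removing the indicators and using (10), the average of the $\kappa_U$ is within expected distance $O(\alpha^{1/16})$ of $\mathrm T_\alpha\rho$.

The averages of $M'$ members of $\mathcal A$ therefore form an $O(\alpha^{1/16})$-net. The logarithm of its size is at most $M'\ln|\mathcal A|=e^{O(L)}$. For small $c_1$, this is at most $\sqrt n$, and the radius is at most $\alpha^{1/20}/2$. ∎

## S-IV. The Hard Instances

The construction has an integer parameter $1\le s\le\min\{k,N^{\gamma/100}\}$, a tolerance $\zeta\in[N^{-\gamma/100},1]$, a scale $D'\le D$, and an offset $R\ge0$ with $R^p\le c_f$. Set
$$m=\lfloor k/s\rfloor,\quad q=\lceil4\zeta^{-2}\ln N\rceil,\quad\Gamma=\lceil hN^{\gamma/2}\rceil,\quad n=\lfloor N/(2\Gamma m)\rfloor .$$
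Since $hk\le N^{1-\gamma}$, for large $N$ we have
$$n\ge N^{\gamma/3},\qquad\Gamma n\ge Ns/(4k),\qquad200s^2q^2\le n.\tag{11}$$

**Catalog.** Points have the form $(\sigma x,y)$ with $x\in\{\pm1\}^q$ and $y\in\mathbb R^\Gamma$, where $(2\sigma)^pq/2=D'$. The first block contributes $D'(1-\langle x,x'\rangle/q)$ to the dissimilarity of two points.

Each group $g\in[\Gamma]$ has $n$ independent uniform *keys* $X^g_1,\dots,X^g_n$. It contains $m$ objects at $(\sigma X_i^g,Re_g)$ for each $i$, and $k$ objects at each of $(\pm\sigma\mathbf 1,Re_g)$. All remaining objects are *hubs* at $(\sigma\mathbf 1,0)$. There are at least $h$ hubs, and $S^\star$ consists of $h$ of them.

**Requests.** Draw a uniform group $g$ and independent uniform indices $J_1,\dots,J_s\in[n]$. Independently, draw a correlation $\alpha\le1/s$, a position $z\in[R/2,R]$, and a set of *planted* slots in $[s]$. Their law is specified later. Let $Z$ be the number of planted slots.

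Put $Y_i=X^g_{J_i}$ if slot $i$ is planted, and let $Y_i$ be a fresh uniform point otherwise. Draw $Q$ with independent coordinates and mean $\alpha\sum_iY_i$. The request is $(\sigma Q,ze_g)$. Write
$$a=D'+z^p,\qquad b=D'+(R-z)^p\le a,\qquad w=a-c_f-b+D'\alpha .$$
One of $\pm\mathbf 1$ has nonnegative inner product with $Q$, so $d_k\le b$. Requests are therefore admissible whenever $b\le D$. All costs are $O(k)$.

**Lemma 6.** *Fix a policy and a time, and let $S$ be the current cache. For large $N$, outside an event of probability at most $N^{-\gamma/4}$, we have for all $j$*
$$C_j(r,S)-C(r,S^\star)\ge w\,(mZ-j)^++(D'\alpha-w)(j-mZ)^+-2kD'\zeta,\tag{12}$$
$$\Big|\sum_{i\le k}d_i-(kb-D'\alpha mZ)\Big|\le kD'\zeta.\tag{13}$$

*Proof.* The $J_i$ are distinct except with probability $s^2/n$. Since $g$ is independent of $S$, the cache has no object of group $g$ except with probability $h/\Gamma$.

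Condition on $g$, on distinct $J_i$, on $\alpha$ and on the planted slots. For a planted key $x$, the quantity $\langle Q,x\rangle/q$ is an average of independent signs with mean $\alpha$. For every other key, and for $\mathbf 1$, the mean is $0$. By Hoeffding's inequality, all these averages are within $\zeta$ of their means except with probability $2Ne^{-q\zeta^2/2}\le2/N$. The three failure probabilities sum to at most $N^{-\gamma/4}$.

Outside these events, the dissimilarities are as follows, up to $D'\zeta$ each:

- $b-D'\alpha$ for the $mZ\le k$ planted objects;
- $b$ for the other objects of group $g$;
- $a$ for the hubs, and at least $a$ for all remaining objects.

This gives (13). Now let $\Psi(j)=j(c_f+b)-D'\alpha\min\{j,mZ\}+(k-j)a$. Since $a\ge b$, we have $C_j(r,S)\ge\Psi(j)-kD'\zeta$. Also $C(r,S^\star)\le\Psi(mZ)+kD'\zeta$. Subtracting gives (12). ∎

**The view of the edge.** By averaging, it suffices to prove the lower bounds for each fixed value of the randomness of the policy. Let $V$ consist of its $B$ bits and the identities and embeddings of its cached objects. These objects take at most $h(q+\lceil\log_2N\rceil)\le N/k$ bits to describe. The groups are independent, so
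$$\sum_gI(X^g;V)\le H(V)\le B'\triangleq B+N/k.\tag{14}$$
The decision $j$ is a function of $V$ and the current request. The random choices that generate this request from the keys are independent of $V$ and of the catalog.

## S-V. Proof of Theorem 2

**Parameters.** Take $D'=D/4$, $\zeta=\epsilon$, $R^p=c_f$ and $A=2^{14}$. Let $s_0=\lfloor\min\{k,\epsilon^{-1/50}\}\rfloor$.

- If $s_0\ge160$, set $s=s_0$ and use all levels $\ell\ge0$ with $4^\ell\le s/160$.
- Otherwise, set $s=1$ and use only level $0$.

In both cases the number of levels is $\Lambda'=\Omega(\log(2\min\{k,1/\epsilon\}))$.

A request draws a uniform level $\ell$ and a uniform sign $\theta$. Each slot is planted independently with probability $1/2+\theta\eta_\ell$, where $\eta_\ell=2^{-\ell}/4$. The correlation is $\alpha_\ell=A\epsilon2^\ell$. For small $c$, we have $2\alpha_\ell\le\epsilon^{0.9}$ and $s\alpha_\ell\le1/2$.

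By continuity, we can choose $z\in[R/2,R]$ with $z^p-(R-z)^p=c_f-D'\alpha_\ell/2$. Then $w=D'\alpha_\ell/2$. Also $(R-z)^p\le D'\alpha_\ell/2$, so $b\le D$.

**Step 1: a good policy counts the planted slots.** Suppose that, at some time, the expected excess cost is at most $\epsilon kD$. By (12),
$$\mathbb E\Big[\frac{D\alpha_\ell}8\,|j-mZ|\Big]\le\frac32\epsilon kD+O(kN^{-\gamma/4})\le2\epsilon kD.\tag{15}$$

For part (b) there is no cache, and we put $h=1$ in the definition of $\Gamma$. Given the estimate $\hat d$ of $\frac1k\sum_{i\le k}d_i$, let $j$ be the real number $k(b-\hat d)/(D'\alpha_\ell)$ clipped to $[0,k]$. Then (13) implies (15). The rest of the proof is common to both parts.

Since $k\le2ms$, (15) gives $\mathbb E[2^\ell|j/m-Z|]\le32s/A$. By Markov's inequality and (14), some group $g$ satisfies both
$$I(X^g;V)\le3B'/\Gamma\qquad\text{and}\qquad\mathbb E\big[2^\ell|j/m-Z|\bigm|g\big]\le96s/A.$$
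Fix this group and write $X=X^g$. At least half of the levels satisfy
$$\mathbb E\big[\,|j/m-Z|\bigm|g,\ell\,\big]\le192\cdot2^{-\ell}s/A.\tag{16}$$
Call these levels *good*.

**Step 2: making the keys nearly independent.** Let $J,J'_1,J'_2,\dots$ be fresh uniform indices, and let
$$H_i=H(X_J\mid V,X_{J'_1},\dots,X_{J'_i}).$$
This sequence is nonincreasing and lies in $[0,q]$. Hence some $i\le200s^2q$ has $H_i-H_{i+s}\le1/(200s)$.

Put $W=(V,X_{J'_1},\dots,X_{J'_i})$, and define $\nu$ and $\iota$ as in Lemma 4. They do not depend on the level. By the chain rule, the expected divergence of the law of $(X_{J_1},\dots,X_{J_s})$ given $W$ from $\nu^{\otimes s}$ is
$$\sum_{i'=0}^{s-1}(H_i-H_{i+i'})\le1/200 .$$
Their expected total variation distance is thus at most $0.05$. By (11), revealing the extra keys adds at most $iq\le n$ nats. So (7) gives
$$\mathbb E\,\iota^+\le\frac{3B'}{\Gamma n}+2.\tag{17}$$

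**Step 3: each good level forces a tail bound.** Fix a good level. Let $L=c_1\ln n$ and $\lambda_\ell=L/(2\alpha_\ell)^2$. For small $c$,
$$e^{-L}\le\epsilon\le2\alpha_\ell\le c_1,\qquad q(2\alpha_\ell)^2=O(s\ln N)\le L(2\alpha_\ell)^{-1/2}.$$
Lemma 5(b) therefore applies with correlation $2\alpha_\ell$. Its diameter $\tau$ satisfies $s\tau\le\epsilon^{0.045-0.02}\le0.1$. Let $\nu'$ be the distribution given by Lemma 4. We claim that
$$\mathbb E\|\nu'-u\|_1\ge0.32\cdot4^\ell/s.\tag{18}$$

*Case $s\ge160$.* Guess $\theta$ as the sign of $j/m-s/2$. An error requires
$$|Z-\mathbb E[Z\mid\theta]|\ge\eta_\ell s/2\qquad\text{or}\qquad|j/m-Z|\ge\eta_\ell s/2.$$
The first event has probability at most $16\cdot4^\ell/s\le0.1$, by Chebyshev's inequality. The second has probability at most $1536/A<0.1$, by (16). So the laws of $(W,Q)$ under $\theta=+1$ and $\theta=-1$ are at total variation distance at least $0.6$.

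First replace the conditional law of the $s$ keys by $\nu^{\otimes s}$. By Step 2, this moves each of the two laws by at most $0.05$.

Next replace $\nu$ by $\nu'$, one slot at a time. The request depends on slot $i$ only through a $\mathrm T_{2\alpha_\ell}$-noisy copy $Y'_i$ of $Y_i$. Indeed, $Q$ can be drawn with independent coordinates and mean
$$Y_i'/2+\alpha_\ell\sum_{i'\ne i}Y_{i'}\in[-1,1]^q.$$
By (8), each replacement moves each law by at most $\tau/2$. After all replacements, the distance is still at least $0.6-0.1-s\tau\ge0.4$.

Given $W$, the $Y_i$ are now i.i.d. with law $\mu_\theta=(\nu'+u)/2+\theta\eta_\ell(\nu'-u)$. Since $\mu_{-}\ge(\nu'+u)/4$,
$$\chi^2(\mu_+\|\mu_-)\le16\eta_\ell^2\sum_x\frac{(\nu'(x)-u(x))^2}{\nu'(x)+u(x)}\le4^{-\ell}\|\nu'-u\|_1 .$$
Data processing, Pinsker's inequality and Jensen's inequality give
$$0.4\le\Big(\tfrac12\,s\,4^{-\ell}\,\mathbb E\|\nu'-u\|_1\Big)^{1/2},$$
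which is (18).

*Case $s=1$.* Here $Z$ is a fair bit. By (16), rounding $j/m$ recovers it with error probability at most $384/A<0.2$. Hence $\mathbb E\|\mathrm T_{\alpha_0}\nu-u\|_1\ge1.2$. Since $\mathrm T_{\alpha_0}=\mathrm T_{1/2}\mathrm T_{2\alpha_0}$ and noise contracts distances, $\mathbb E\|\nu'-u\|_1\ge1.2-\tau$. This proves (18).

By (11), $2n^{-1/4}\le0.07/s$ for large $N$. Combining (8) and (18), every good level satisfies
$$\mathbb P(\iota>\lambda_\ell-1)\ge\frac{4^\ell}{32s}.\tag{19}$$

**Step 4: adding the levels.** We have $\lambda_\ell=L/(4A^2\epsilon^24^\ell)\ge4$. The intervals $(\lambda_\ell/4-1,\lambda_\ell-1]$ are therefore disjoint subsets of $(0,\infty)$. By (19),
$$\mathbb E\,\iota^+=\int_0^\infty\mathbb P(\iota>x)\,dx\ \ge\sum_{\ell\text{ good}}\frac{3\lambda_\ell}4\cdot\frac{4^\ell}{32s}=\Omega\Big(\frac{\Lambda'\log N}{s\,\epsilon^2}\Big).$$
The right side tends to infinity with $N$. Comparing with (17) and using $\Gamma n\ge Ns/(4k)$, we obtain
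$$B+\frac Nk=\Omega\Big(\frac{N\log N}{k\,\epsilon^2}\,\Lambda'\Big)=\Omega(F).$$
Since $N/k=o(F)$, this forces $B>cF$ for small $c$. ∎

## S-VI. Proof of Theorem 3

**(a)** For $x\le c_f$, let $P(x)=0$. For $x>c_f$, let
$$P(x)=\min\Big\{1,\frac{x-c_f}{\min\{x,D\}}\Big\}.$$
This function is nondecreasing. Draw $U$ uniformly from $[0,1]$, and let $j$ be the number of $i\in[k]$ with $U<P(a_{k+1-i})$. These indices form a prefix of $[k]$.

By (3), the cost splits over $i\in[k]$. Write $x=a_{k+1-i}$, $y=\min\{b_i,x\}$ and $M=\min\{x,D\}$. By (4), $0\le y\le M$. Term $i$ costs $c_f+y$ with probability $P(x)$, and $x$ otherwise. The optimum $C$ is at least the sum over $i$ of $\min\{c_f+y,x\}$.

If $P(x)\in\{0,1\}$, the rule takes the cheaper option. Otherwise its expected excess is at most
$$\max\big\{(1-P(x))(x-c_f),\ P(x)(c_f+M-x)\big\}=\frac{(x-c_f)(M-x+c_f)}M .$$
For $x\le D$, this equals $c_f(1-c_f/x)$, which is largest at $x=D$. For $x\ge D$, it equals $x'(D-x')/D$ with $x'=x-c_f\ge D-c_f$. This is at most $\Delta_0$. Summing over $i$ proves (a).

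**(b)** Use the instance of Sec. S-IV with a small constant $\zeta$ and
$$s=1,\qquad D'=D,\qquad\alpha=1-\zeta,\qquad z=R,\qquad R^p=c_f+v-D\in[0,c_f].$$
Plant the single slot with probability $1-v/D$. Then $b=D$, $a=c_f+v$, $w=v-D\zeta$ and $D\alpha-w=D-v$.

Consider the dissimilarities listed in the proof of Lemma 6. Up to $O(k\zeta)$, the gain of $S^\star$ is $0$ on a planted request and $k(D-v)$ on an unplanted one. Its expected gain is therefore
$$k\big(\Delta_0\pm O(\zeta)\pm o(1)\big).\tag{20}$$

Let $\mathrm{adv}=\mathbb E[j/k\mid Z=1]-\mathbb E[j/k\mid Z=0]$. Both $(1-v/D)v$ and $(v/D)(D-v)$ equal $\Delta_0$. By (12), the expected cost of the policy exceeds that of $S^\star$ by at least
$$k\big(\Delta_0(1-\mathrm{adv})-O(\zeta)-o(1)\big).\tag{21}$$

Apply Lemma 4 to group $g$ with $W=V$. Lemma 5(a) is available because $q=O(\ln n)$. Given $g$, the advantage is at most $\frac12\mathbb E\|\mathrm T_\alpha\nu-u\|_1$. By (7), (8) and Markov's inequality, this is at most
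$$o(1)+O\Big(\frac{I(X^g;V)/n+1}{\ln n}\Big),$$
with a constant that depends on $\zeta$ and $\gamma$. Averaging over $g$ with (11) and (14) gives
$$\mathrm{adv}\le o(1)+O\Big(\frac{kB}{N\log N}\Big).$$
Choose $\zeta$ small in terms of $\eta$, and then choose $c$ small. By (20), the gain of $S^\star$ is at least $(\Delta_0-\eta)k$. By (20) and (21), the gain of the policy is at most $\eta k$. ∎
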